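# Undefinability within Decidable Extensions of Guarded Fixpoint Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability is decidable for sentences of guarded second-order logic that are invariant under guarded negation bisimulation of a given width. We ask whether a single decidable logic can express all such sentences, of all widths. The answer is negative for every logic with a recursively enumerable syntax and with computable Boolean connectives and renaming of relations. If such a logic expresses guarded fixpoint logic and its validities are recursively enumerable, then it fails to express some MSO-definable Datalog query with three variables per rule. The logic need not lie within guarded second-order logic or have tree-like models, and the result holds both over all structures and over finite structures. As a consequence, over all structures and for a signature of maximal arity between $2$ and $k$, the fragment invariant at width $k$ has an effective syntax exactly when $k=2$.

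## 1. Introduction

The search for expressive decidable fixpoint logics has produced an ascending sequence. The modal $\mu$-calculus is contained in guarded fixpoint logic (GFP) [GW99]. GFP is contained in guarded negation fixpoint logic (GNFP) [BtCS15], which can in turn be extended with unguarded parameters (GNFP-UP) [BBV16].

Benedikt, Bourhis, and Vanden Boom [BBV19] work with the property that these logics share. Each of their sentences can be written in guarded second-order logic (GSO) and is invariant under guarded negation bisimulation of some width $k$, or *$\mathrm{GN}^k$-invariant*. Given $k$, this alone makes satisfiability decidable, as well as definability in GFP and in the bounded-width fragments of GNFP. We call the set of GSO sentences that are $\mathrm{GN}^k$-invariant for some $k$ the *invariant fragment*.

The invariant fragment is the natural limit of the sequence. It is defined semantically, however, and the algorithms of [BBV19] take invariance as a promise. One would like a decidable logic that expresses all of it.

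There are good precedents. Bisimulation-invariant monadic second-order logic (MSO) is the $\mu$-calculus [JW96], and guarded-bisimulation-invariant GSO is GFP [GHO02]. For a coarser "block" version of $\mathrm{GN}^k$-bisimulation, the invariant sentences of GSO are those of $\mathrm{GNFP}^k$ [BBV19]. For $\mathrm{GN}^k$-bisimulation itself, [BBV19] observes that there are further invariant sentences, and gives no logic for them.

Our main theorem rules out such a logic, even one that is allowed to express much more. Call a logic *effective* if its sentences are recursively enumerable (r.e.) and if negation, conjunction, and renaming of relations are computable. We prove in Theorem 4.1:

> Every effective logic that expresses GFP and has an r.e. set of validities fails to express some MSO-definable Datalog query with three variables per rule.

These queries are $\mathrm{GN}^3$-invariant. Hence no effective logic that is decidable, or even has a complete proof system, contains the invariant fragment. We assume no translation of the logic into GSO, no invariance, and nothing about why it is decidable. No single query is responsible either, since finitely many of them can always be added to GNFP without losing decidability.

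We then determine when a theorem in the style of Janin and Walukiewicz is possible. Fix a signature whose maximal arity is between $2$ and $k$. Over all structures, the $\mathrm{GN}^k$-invariant sentences of GSO can be recursively enumerated up to equivalence if and only if $k=2$ (Corollary 5.3). One binary relation suffices for the negative part.

The proof has two components.

1. For each instance $Z$ of Post's correspondence problem we build a Datalog query $Q_Z$ that compares two paths step by step. If $Z$ has no solution, then the positions on the relevant paths have distinct MSO-definable names, and so $Q_Z$ is MSO-definable.
2. We give two entailments that every definition of $Q_Z$ satisfies. They can be checked inside an unknown logic, because they only relate a candidate sentence to a renamed copy of itself. If $Z$ has a solution, then any sentence satisfying them destroys the recursive enumerability of validity.

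A logic with r.e. validities that expressed all the queries would therefore let us enumerate the unsolvable instances.

### Related work

The question comes from [BBV19], from which we use two theorems in Section 5. The main theorem relies only on the undecidability of Post's problem [Pos46].

Decidable query languages within both Datalog and MSO or GSO were developed by Rudolph and Krötzsch [RK13] and by Bourhis, Krötzsch, and Rudolph [BKR14]. Bodirsky, Knäuer, and Rudolph [BKR21] characterize the GSO-definable Datalog queries by a game and raise the prospect of a syntactic characterization. The extended version of their paper gives an MSO-definable Datalog query that is not a nested guarded query in the sense of [BKR14]. That separation concerns a particular language, whereas our theorem concerns arbitrary effective extensions of GFP.

Effective logics are modelled on those in Lindström's second theorem [Lin69], without closure under first-order quantification. Ten Cate and Comer [tCC24] study abstract extensions of decidable fragments in connection with interpolation.

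Several of our tools are familiar. Ladders serve as examples in [BKR14, BBV19, BKR21]. Our runs are a form of register automaton [KF94], and such automata were used to detect faulty encodings of Post's problem in [NSV04]. The balanced words of Section 2.4 form the twin-shuffle language of [ER80]. The final reduction is in the spirit of the undecidability of Datalog containment [Shm93].

### Organization

Section 2 fixes definitions. Section 3 constructs the queries and defines them in MSO. Section 4 proves the main theorem. Section 5 applies it to effective syntax, and Section 6 concludes.

## 2. Preliminaries

Signatures are finite and relational, and domains are non-empty. We write $\mathrm{width}(\sigma)$ for the maximal arity in $\sigma$.

### 2.1. Guarded logics and Datalog

In the guarded fragment GF, quantification has the form $\exists\vec y\,(\alpha\wedge\chi)$ or $\forall\vec y\,(\alpha\to\chi)$. The guard $\alpha$ is an atom, possibly an equality, containing all free variables of $\chi$. We omit guards $x=x$.

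We follow [BBV19, Section 2] for GFP, GNFP, GSO, and the width-$k$ fragment $\mathrm{GNFP}^k[\sigma,\sigma_g]$ with guards from $\sigma_g\subseteq\sigma$. For sentences, $\mathrm{GF}\subseteq\mathrm{GFP}\subseteq\mathrm{GNFP}\subseteq\mathrm{GSO}$ and $\mathrm{MSO}\subseteq\mathrm{GSO}$.

A *$k$-variable Datalog query* is a Boolean query given by a Datalog program, without negation or inequality, that has at most $k$ variables in each rule. It is *MSO-definable* if it is equivalent to an MSO sentence over all structures.

### 2.2. Bisimulations

A set of elements is *strictly $\sigma_g$-guarded* if it has size at most one or is exactly the set of elements of some $\sigma_g$-fact.

A position in the $\mathrm{GN}^k[\sigma,\sigma_g]$-game on two structures is a partial homomorphism $h$ from one to the other, with domain of size at most $k$. Play starts from the empty map. Spoiler has three moves.

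- He may *extend* the domain, and Duplicator must extend $h$ accordingly.
- He may *collapse* the domain to a subset.
- If the domain is strictly $\sigma_g$-guarded, he may *switch*. Then $h$ must be a partial isomorphism, and play continues from $h^{-1}$.

A sentence is *$\mathrm{GN}^k[\sigma,\sigma_g]$-invariant* if it does not distinguish structures on which Duplicator can play forever. We omit $\sigma_g$ when it is all of $\sigma$. Invariance persists when $k$, $\sigma$, or $\sigma_g$ is enlarged. In the *block* game $\mathrm{BGN}^k[\sigma,\sigma_g]$, each extension or switch is followed by one collapse to a strictly $\sigma_g$-guarded set.

The first lemma is the usual pebble-game argument for Datalog [KV95].

**Lemma 2.1.** *Every $k$-variable Datalog query over $\sigma$ is $\mathrm{GN}^k[\sigma,\sigma_g]$-invariant, for every $\sigma_g\subseteq\sigma$.*

*Proof.* We show by induction on derivations that every winning position for Duplicator maps derived facts over its domain to derived facts. Spoiler collapses to the elements of the fact, and then extends to the elements of the last rule instance used. Duplicator's answer preserves the input facts in the body, and by induction the derived ones. So it preserves the head. Now apply this to the goal at the empty position, before and after a switch. ∎

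**Theorem 2.2** ([BBV19, Sections 2, 3, and 5.3]). *Over all structures:*

1. *There is an algorithm that, given $l$ and a $\mathrm{GN}^l$-invariant GSO sentence, decides whether the sentence is valid. From a GNFP sentence one can compute an equivalent GSO sentence and an $l$ for which it is $\mathrm{GN}^l$-invariant.*
2. *For $k\ge\mathrm{width}(\sigma)$, the $\mathrm{BGN}^k[\sigma,\sigma_g]$-invariant sentences of $\mathrm{GSO}[\sigma]$ are, up to equivalence, the sentences of $\mathrm{GNFP}^k[\sigma,\sigma_g]$.*

### 2.3. Effective logics

In this subsection and in Section 4, "structure" may be read throughout either as "arbitrary structure" or as "finite structure". Validity, entailment, and expressibility are understood accordingly.

A *logic* $\mathcal L$ is a set of strings, called sentences, with a satisfaction relation. Each sentence has a signature, and its truth in a structure depends only on the reduct to that signature. The logic is *effective* if:

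- the set of sentences is r.e., and the signature of a sentence is computable;
- from sentences $\phi,\psi$ one can compute sentences with the meanings of $\neg\phi$ and $\phi\wedge\psi$;
- from a sentence and an injective, arity-preserving renaming of its signature one can compute a sentence with the renamed meaning.

It is *axiomatizable* if its valid sentences are r.e. An effective logic with decidable satisfiability is axiomatizable.

The logic *expresses* a property of $\sigma$-structures if some sentence with signature contained in $\sigma$ defines the property. It expresses another logic if it expresses each of that logic's sentences. No computable translation is required. For guarded premises of bounded width we get a substitute for one, using Scott's normal form as in [Grä99].

**Lemma 2.3.** *Let $\mathcal L$ be an axiomatizable effective logic that expresses GF, and fix $r$. The set of entailments $\gamma\models\theta$ is r.e., where $\theta$ ranges over $\mathcal L$ and $\gamma$ over GF sentences with variables among $x_1,\dots,x_r$ and arities at most $r$.*

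*Proof.* Put $\gamma$ in negation normal form, regarding each guard as part of its quantifier. For an occurrence $\chi$ of a subformula, let $\vec z_\chi$ list the variables of the innermost guard above it, or be $x_1$ if there is none. Take a relation $P_\chi$ that occurs in neither $\gamma$ nor $\theta$. Obtain $\chi^\circ$ from $\chi$ by replacing each immediate subformula $\eta$ with $P_\eta\vec z_\eta$, leaving literals unchanged. Consider the GF sentences
$$\exists x_1\,P_\gamma x_1\qquad\text{and}\qquad\forall\vec z_\chi\,(P_\chi\vec z_\chi\to\chi^\circ)\quad\text{for each }\chi.$$
Together they entail $\gamma$. Conversely, a model of $\gamma$ satisfies them when each $P_\chi$ is interpreted by $\chi$. So they entail $\theta$ iff $\gamma$ does.

Each of these sentences has at most three atoms. For fixed $r$ there are therefore only finitely many of them up to renaming, and we fix an $\mathcal L$-equivalent of each. Using renaming and the Boolean connectives, we can then compute an $\mathcal L$-sentence that is valid iff $\gamma\models\theta$. ∎

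### 2.4. Correspondence problems

An *instance* is a list $Z=((g_1,h_1),\dots,(g_m,h_m))$ of pairs of non-empty words over $\{0,1\}$. For $w=i_1\cdots i_n$ put $g(w)=g_{i_1}\cdots g_{i_n}$ and $h(w)=h_{i_1}\cdots h_{i_n}$. The instance is *solvable* if $g(w)=h(w)$ for some non-empty $w$. Solvability is r.e. and undecidable, so **the unsolvable instances are not r.e.**

Let $\Delta=\{0,1,\bar0,\bar1\}$ and $\Gamma=\Delta\cup\{\#\}$. For $v\in\Delta^*$, let $\pi_1(v)$ be its subsequence of unbarred letters, and $\pi_2(v)$ its subsequence of barred letters with the bars removed. Call $v$ *balanced* if $\pi_1(v)=\pi_2(v)$. Then $Z$ is solvable iff the regular language
$$R_Z=\{g_1\bar h_1,\dots,g_m\bar h_m\}^+$$
contains a balanced word.

The relation
$$M=\{(\#v\#,\ \#v'\#): v,v'\in\Delta^*,\ \pi_1(v)\ne\pi_2(v')\}$$
is accepted by a one-way two-tape automaton. It matches unbarred letters on the first tape against barred letters on the second, finds a difference in letter or length, and reads on to the closing symbols.

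We make the two heads alternate by adding a pause symbol $\circ$. This gives a nondeterministic finite automaton $\mathcal A$ over $\Gamma\cup\{\circ\}$ such that $M$ consists exactly of the pairs $(b_1b_3b_5\cdots,\ b_2b_4b_6\cdots)$, with pauses erased, for accepted words $b_1b_2\cdots b_n$. The automaton $\mathcal A$ is fixed and does not depend on $Z$.

## 3. Defining ladders in MSO

### 3.1. The queries

Let $\tau$ consist of binary relations $E_a$ for $a\in\Gamma$, a binary relation $L$, and unary relations $S_1,S_2,T_1,T_2$. Write $E$ for the union of the $E_a$, and $<$ for the transitive closure of $E$. Let $\approx$ be the least equivalence relation containing $L$, and let $[x]$ be the class of $x$.

The *class graph* has the classes as vertices, with an edge $[x]\to_a[y]$ whenever $E_axy$ holds. We also write $c\to_\circ c'$ for $c=c'$. Pauses are not edges of this graph.

A *ladder* is a pair of $E$-paths $x_0\cdots x_n$ and $y_0\cdots y_n$, with $n\ge0$, such that $S_1x_0$, $S_2y_0$, $T_1x_n$, and $T_2y_n$ hold, and every pair $(x_t,y_t)$ satisfies
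$$\mathrm{rung}(x,y):=\exists z\,(Lxz\wedge Lyz).$$
In particular $[x_t]=[y_t]$ for all $t$.

Next we let the two heads of $\mathcal A$ move in the class graph, but require each move to use an element later than all those used before. A *run* is a sequence $z_1<\cdots<z_m$, with $m\ge1$, together with states $q_1,\dots,q_m$ of $\mathcal A$. We put $z_0:=z_1$. The state $q_1$ must be initial, and for $1\le i<m$ there must be a transition $(q_i,b_i,q_{i+1})$ with
$$[z_{i-1}]\to_{b_i}[z_{i+1}].$$
The run *ends in the configuration* $(q_m,[z_{m-1}],[z_m])$, and it is *accepting* if $q_m$ is final. The elements of even index and those of odd index trace two walks in the class graph. For an accepting run, the labels of these walks form a pair in $M$.

The query $\mathrm{Err}$ holds if at least one of the following does:

- (E1) there is an $E$-cycle;
- (E2) the class graph has a non-empty closed walk without the label $\#$;
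- (E3) there is an accepting run.

The query $\mathrm{Bad}_Z$ holds if the class graph has a walk labelled $\#v\#$ with $v\in\Delta^*\setminus R_Z$. Finally,
$$Q_Z:=\mathrm{Err}\ \vee\ \mathrm{Bad}_Z\ \vee\ \text{“there is a ladder”}.$$

**Lemma 3.1.** *$\mathrm{Err}$ and $Q_Z$ are three-variable Datalog queries.*

*Proof.* Unions, converses, compositions, and transitive closures of binary relations need only three variables. This gives $E$, $<$, $\mathrm{rung}$, $\approx$, and the relations $[x]\to_b[y]$. Reflexivity of $\approx$ is needed only at elements incident with an edge. It also gives (E1), (E2), and $\mathrm{Bad}_Z$, the last through a regular expression for $\#(\Delta^*\setminus R_Z)\#$.

For (E3), take the rules
$$\begin{aligned}
P_q(x,x)&\leftarrow x\approx x&&\text{for initial }q,\\
P_{q'}(y,z)&\leftarrow P_q(x,y),\ y<z,\ [x]\to_b[z]&&\text{for transitions }(q,b,q'),\\
\mathrm{goal}&\leftarrow P_q(x,y)&&\text{for final }q.
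\end{aligned}$$
For ladders, take
$$\begin{aligned}
D(x,y)&\leftarrow S_1x,\ S_2y,\ \mathrm{rung}(x,y),\\
D'(z,y)&\leftarrow D(x,y),\ Exz,\\
D(x,z)&\leftarrow D'(x,y),\ Eyz,\ \mathrm{rung}(x,z),\\
\mathrm{goal}&\leftarrow D(x,y),\ T_1x,\ T_2y.
\end{aligned}$$
∎

**Lemma 3.2.** *$\mathrm{Err}$ and $\mathrm{Bad}_Z$ are MSO-definable.*

*Proof.* MSO-definable binary relations are closed under the same four operations. This handles $<$, $\approx$, $\to_b$, (E1), (E2), and $\mathrm{Bad}_Z$.

It remains to define (E3) when (E1) fails, so that $<$ is a strict partial order. A subset linearly ordered by $<$ is finite iff each of its non-empty subsets has a least and a greatest element. Hence MSO can quantify over finite chains. A run is a non-empty finite chain, partitioned into one set for each state, subject to conditions on at most three consecutive elements. These conditions are MSO-definable. ∎

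### 3.2. Naming the positions on a path

MSO can guess the two paths of a ladder, but it cannot guess the bijection between them. We will define this bijection.

Suppose there is no $E$-cycle. A finite $E$-path $X=x_0\cdots x_n$ is then determined by its set of elements, and $x_i<x_j$ iff $i<j$. Let $K_t$ be the set of configurations in which some run contained in $\{x_0,\dots,x_t\}$ ends. The *name* of $x_t$ on $X$ is the pair $([x_t],K_t)$. It depends only on the sequence $[x_0],\dots,[x_t]$.

**Lemma 3.3.** *Let $Z$ be unsolvable, and consider a structure in which $\mathrm{Err}$ and $\mathrm{Bad}_Z$ both fail. Then distinct positions on a finite $E$-path have distinct names.*

*Proof.* Suppose that $s<t$, $[x_s]=[x_t]$, and $K_s=K_t$. The segment $x_s\cdots x_t$ gives a non-empty closed walk in the class graph, with all its vertices in
$$J=\{[x_{s+1}],\dots,[x_t]\}.$$
Since (E2) fails, this walk has an edge labelled $\#$. Start with that edge and follow the walk cyclically until $\#$ has been read a second time. The result is a walk within $J$ labelled $\#v\#$, for some $v\in\Delta^*$.

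Since $\mathrm{Bad}_Z$ fails, $v\in R_Z$. Since $Z$ is unsolvable, $v$ is not balanced. Thus $(\#v\#,\#v\#)\in M$. Take a word $b_1\cdots b_{m-1}$ accepted by $\mathcal A$ that yields this pair, with accepting state sequence $q_1,\dots,q_m$. Letting both heads follow the walk gives classes $c_0=c_1,c_2,\dots,c_m$ in $J$ with $c_{i-1}\to_{b_i}c_{i+1}$ for $1\le i<m$.

We claim that $(q_i,c_{i-1},c_i)\in K_t$ for $1\le i\le m$. For $i=1$, use the run consisting of one element of $c_1$ among $x_{s+1},\dots,x_t$. Suppose the claim holds for some $i<m$. Because $K_t=K_s$, some run contained in $\{x_0,\dots,x_s\}$ ends in $(q_i,c_{i-1},c_i)$. Choose $j$ with $s<j\le t$ and $[x_j]=c_{i+1}$. The element $x_j$ is later than every element of this run, so we can append it with state $q_{i+1}$. This proves the claim for $i+1$.

The case $i=m$ gives an accepting run, contradicting the failure of (E3). ∎

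**Proposition 3.4.** *If $Z$ is unsolvable, then $Q_Z$ is MSO-definable.*

*Proof.* By Lemma 3.2, it suffices to define the existence of a ladder on structures where $\mathrm{Err}$ and $\mathrm{Bad}_Z$ fail.

As in that lemma, there is an MSO formula $\kappa_q(X,x,z,z')$ saying that some run, contained in the part of the path $X$ up to and including $x$, ends in $(q,[z],[z'])$. So $x$ has the same name on $X$ as $y$ has on $Y$ iff
$$x\approx y\ \wedge\ \bigwedge_q\forall z z'\,\big(\kappa_q(X,x,z,z')\leftrightarrow\kappa_q(Y,y,z,z')\big).$$
Consider the MSO sentence asserting that there are finite $E$-paths $X$ from $S_1$ to $T_1$ and $Y$ from $S_2$ to $T_2$ such that equality of names is an order isomorphism from $X$ to $Y$, all of whose pairs are rungs.

If this sentence holds, then $X$ and $Y$ form a ladder. Conversely, the paths of a ladder have the same sequence of classes, so $x_t$ and $y_t$ have the same name. By Lemma 3.3 no other pairs do, and the sentence holds. ∎

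## 4. Identifying definitions within an arbitrary logic

We can now state the main theorem. Recall that it has two readings, over all structures and over finite structures.

**Theorem 4.1.** *Let $\mathcal L$ be an axiomatizable effective logic that expresses GFP. Then some MSO-definable three-variable Datalog query over $\tau$ is not expressible in $\mathcal L$.*

Fix such a logic $\mathcal L$ for the rest of the section.

### 4.1. Rail structures and codings

Let $u=a_0\cdots a_{N-1}\in\Gamma^+$, let $s=s_1\cdots s_n$ and $s'=s'_1\cdots s'_m$ be bit strings, and let $t\ge0$. The *rail structure* $\mathfrak G_u^t(s,s')$ has distinct elements $x_0,\dots,x_n$, $y_0,\dots,y_m$, and $z_0,\dots,z_{N-1}$. Its facts are:

- $E_{a_{i\bmod N}}\,x_ix_{i+1}$ for $i<n$, and $E_{a_{i\bmod N}}\,y_iy_{i+1}$ for $i<m$;
- $L\,x_i\,z_{i\bmod N}$ for $i\le n$, and $L\,y_i\,z_{i\bmod N}$ for $i\le m$;
- $T_1x_i$ when $s_i=1$, and $T_2y_i$ when $s'_i=1$;
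- $S_1x_t$ if $t\le n$, and $S_2y_t$ if $t\le m$.

We say that $s$ and $s'$ *meet* if $s_i=s'_i=1$ for some $i\le\min(n,m)$.

In Section 5 we will replace $\tau$ by a single relation, so we prove a slightly more general statement than Theorem 4.1. Let $\sigma$ be disjoint from $\tau$. An $\mathcal L$-sentence $\iota$ over $\tau\cup\sigma$ is a *coding* if there is a number $c$ such that every rail structure, padded with $c$ elements that occur in no $\tau$-fact, has an expansion satisfying $\iota$. A sentence over $\tau\cup\sigma$ *defines a query relative to $\iota$* if it agrees with the query on all models of $\iota$.

**Proposition 4.2.** *Let $\iota$ be a coding, and suppose that an $\mathcal L$-sentence $\mathrm{err}$ defines $\mathrm{Err}$ relative to $\iota$. Then for some unsolvable $Z$, no $\mathcal L$-sentence defines $Q_Z$ relative to $\iota$.*

Theorem 4.1 follows by taking $\sigma=\emptyset$, $c=0$, and a valid sentence for $\iota$. Either $\mathrm{Err}$ or some $Q_Z$ with $Z$ unsolvable is then inexpressible, and by Section 3 these are MSO-definable three-variable Datalog queries.

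The rest of the section proves the proposition. All auxiliary relations introduced below are new.

### 4.2. Two tests for a candidate definition

The GFP sentence
$$\mathrm{wf}:=\forall x\,\Big[\mathbf{lfp}_{X,x}.\bigwedge_{a\in\Gamma}\forall y\,(E_axy\to Xy)\Big](x)$$
says that there is no infinite forward $E$-path. Let $\mathrm{Cert}$ be the conjunction of the GF sentences
$$\begin{aligned}
&\exists xy\,(Dxy\wedge S_1x\wedge S_2y),\\
&\forall xy\,\big(Dxy\to\exists z\,(Gxyz\wedge Lxz\wedge Lyz)\big),\\
&\forall xy\,\big(Dxy\to(T_1x\wedge T_2y)\vee\exists x'y'\,(Hxyx'y'\wedge Exx'\wedge Eyy'\wedge Dx'y')\big).
\end{aligned}$$
A model of $\mathrm{wf}$ has an expansion satisfying $\mathrm{Cert}$ iff it has a ladder. Given a ladder, let $D$ hold of its rungs and let $G$ and $H$ hold everywhere. Conversely, follow the third sentence from the pair supplied by the first. By $\mathrm{wf}$ this process stops, and it stops at a pair in $T_1\times T_2$.

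From $Z$, compute a finite automaton for $\#(\Delta^*\setminus R_Z)\#$, and take a unary relation $U_p$ for each state $p$. Let $\mathrm{Ax}_Z$ say that:

- $U_p$ holds everywhere if $p$ is initial, and nowhere if $p$ is final;
- $Lxy$ implies $U_px\leftrightarrow U_py$, for every $p$;
- $E_axy$ and $U_px$ imply $U_{p'}y$, for every transition $(p,a,p')$.

This is a two-variable GF sentence. A structure has an expansion satisfying it iff $\mathrm{Bad}_Z$ fails. Indeed, the least relations satisfying the initial and closure conditions consist of the classes that some walk reaches in state $p$.

Take primed copies of $S_1$, of $S_2$, and of the relations in $\sigma$. For a sentence $\psi$ over $\tau\cup\sigma$, let $\psi'$ be obtained by renaming these relations to their copies. Put
$$\begin{aligned}
\mathrm{Shift}&:=\bigwedge_{i=1,2}\forall y\,\Big(S_i'y\leftrightarrow\bigvee_{a\in\Gamma}\exists x\,(E_axy\wedge S_ix)\Big),\\
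\mathrm{Hit}&:=\exists x\,(S_1x\wedge T_1x)\ \wedge\ \exists y\,(S_2y\wedge T_2y).
\end{aligned}$$
An $\mathcal L$-sentence $\psi$ over $\tau\cup\sigma$ *passes the tests for $Z$* if both of these entailments hold:
$$\mathrm{Cert}\wedge\mathrm{wf}\wedge\iota\ \models\ \psi,\tag{T1}$$
$$\mathrm{Ax}_Z\wedge\mathrm{Shift}\wedge\iota\wedge\iota'\wedge\neg\mathrm{err}\wedge\psi\ \models\ (\exists x\,S_1x)\wedge(\mathrm{Hit}\vee\psi').\tag{T2}$$
The first test forces $\psi$ to be true when there is a ladder. The second will force it to be false on certain rail structures, by induction along the rails.

**Lemma 4.3.** *The set of pairs $(Z,\psi)$ such that $\psi$ passes the tests for $Z$ is r.e. It contains every pair in which $\psi$ defines $Q_Z$ relative to $\iota$.*

*Proof.* Apart from $\mathrm{Ax}_Z$, $\psi$, and $\psi'$, the tests involve finitely many fixed sentences, each with an equivalent in $\mathcal L$. The sentences $\mathrm{Ax}_Z$ have two variables and arities at most two. Lemma 2.3 gives the first statement.

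Suppose that $\psi$ defines $Q_Z$ relative to $\iota$. A model of the premise of (T1) has a ladder, so it satisfies $\psi$.

A model of the premise of (T2) satisfies $Q_Z$ but neither $\mathrm{Err}$ nor $\mathrm{Bad}_Z$. So it has a ladder $x_0\cdots x_n$, $y_0\cdots y_n$, and in particular $S_1$ is non-empty. If $n=0$, then $\mathrm{Hit}$ holds. Otherwise, by $\mathrm{Shift}$, deleting the first rung leaves a ladder starting in $S'_1\times S'_2$. Since $\iota'$ holds, so does $\psi'$. ∎

**Lemma 4.4.** *Suppose that $\psi$ passes the tests for a solvable instance $Z$. Let $v\in R_Z$ be balanced and put $u=\#v$.*

1. *Every model of $\iota\wedge\mathrm{wf}$ that has a ladder satisfies $\psi$.*
2. *If $s$ and $s'$ do not meet, then the padded structure $\mathfrak G_u^0(s,s')$ has an expansion satisfying $\iota\wedge\neg\psi$.*

*Proof.* For (1), expand the model to satisfy $\mathrm{Cert}$ and apply (T1). The added relations do not occur in $\psi$.

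For (2), choose for each $t\ge0$ an expansion $\mathfrak H^t\models\iota$ of the padded structure $\mathfrak G_u^t(s,s')$. These structures have the same domain and differ only in $S_1$, $S_2$, and $\sigma$.

They have no $E$-cycle. Apart from isolated vertices, their class graph is a subgraph of one directed cycle labelled $u$. So every non-empty closed walk uses $\#$, and a walk labelled $\#v_1\#$ with $v_1\in\Delta^*$ has $v_1=v$. Since $v\in R_Z$, the query $\mathrm{Bad}_Z$ fails. Since $v$ is balanced, no two walks have labels forming a pair in $M$. Hence $\mathrm{Err}$ fails too.

Suppose that $\mathfrak H^t\models\psi$. Expand $\mathfrak H^t$ to satisfy $\mathrm{Ax}_Z$, and interpret the primed relations as their originals are interpreted in $\mathfrak H^{t+1}$. The result satisfies the premise of (T2). It does not satisfy $\mathrm{Hit}$, because $s$ and $s'$ do not meet. So $S_1$ is non-empty in $\mathfrak H^t$, and $\mathfrak H^{t+1}\models\psi$.

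If $\mathfrak H^0\models\psi$, then by induction $S_1$ is non-empty in every $\mathfrak H^t$. This is false for $t>|s|$. ∎

### 4.3. Failure of the tests on solvable instances

In a rail structure, all rungs pass through the $N$ elements $z_i$. Once $u$ is fixed, a guarded sentence can carry these elements along while it generates the two rails at different speeds. A sentence that passes the tests then compares the rails at equal speed.

**Lemma 4.5.** *No sentence passes the tests for a solvable instance.*

*Proof.* Suppose that $\psi$ does. Fix $u$ as in Lemma 4.4 and let $N=|u|$, so $N\ge2$. We show that the unsolvable instances $Y$ are r.e., a contradiction.

Let $\dashv$ be an end marker, and define a morphism $e$ by
$$e(0)=100,\qquad e(1)=010,\qquad e(\dashv)=001.$$
Let $e'$ be its bitwise complement. For letters $a,b$, the blocks $e(a)$ and $e'(b)$ meet iff $a\ne b$. Hence, for $\alpha,\beta\in\{0,1\}^*$, the strings $e(\alpha{\dashv})$ and $e'(\beta{\dashv})$ meet iff $\alpha\ne\beta$.

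For an instance $Y$ with morphisms $g,h$, put
$$V_Y=\{\,(e(g(w){\dashv}),\ e'(h(w){\dashv})) : w\text{ non-empty}\,\}.$$
Then $Y$ is unsolvable iff every pair in $V_Y$ meets. By guessing $w$ one index at a time, we can compute a one-way two-tape automaton for $V_Y$. We take it to have one initial state $p_0$, and transitions that each read exactly one bit from one tape.

For each state $p$ take a relation $B_p$ of arity $2N+2$, and take one relation $C$ of arity $2N+3$. For a tuple $\vec z=z_0\cdots z_{N-1}$ let $\mathrm{rot}(\vec z)=z_1\cdots z_{N-1}z_0$. The GF sentence $\mathrm{Gen}_Y$ is the conjunction of
$$\exists x\,y\,\vec z\,\big(B_{p_0}(x,\vec z,y,\vec z)\wedge S_1x\wedge S_2y\wedge Lxz_0\wedge Lyz_0\big)$$
and, for each non-final state $p$,
$$\forall x\,\vec z\,y\,\vec z\,'\,\Big(B_p(x,\vec z,y,\vec z\,')\to\bigvee_{\delta}\mathrm{step}_\delta\Big),$$
where $\delta$ ranges over the transitions leaving $p$. If $\delta$ reads $0$ from the first tape and enters $p'$, then $\mathrm{step}_\delta$ is
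$$\exists x'\,\big(C(x,\vec z,y,\vec z\,',x')\wedge Exx'\wedge Lx'z_1\wedge B_{p'}(x',\mathrm{rot}(\vec z),y,\vec z\,')\big).$$
If it reads $1$, we add the conjunct $T_1x'$ under the quantifier. Transitions on the second tape are symmetric: they advance $y$, rotate $\vec z\,'$, and use $T_2$.

We claim that
$$Y\text{ is unsolvable}\quad\text{iff}\quad\mathrm{Gen}_Y\wedge\mathrm{wf}\wedge\iota\models\psi.\tag{$*$}$$

Let $Y$ be unsolvable, and take a model of the premise. Start from the tuple given by the first conjunct, and follow the other conjuncts as long as the state is not final. Every step extends one of two $E$-paths, so by $\mathrm{wf}$ we reach a final state.

We obtain a pair $(s,s')\in V_Y$ and $E$-paths $x_0\cdots x_{|s|}$ and $y_0\cdots y_{|s'|}$, starting in $S_1$ and $S_2$. Each $x_i$ and each $y_i$ has an $L$-edge to the element $z_{i\bmod N}$ of the initial tuple. The strings $s,s'$ meet at some position $i$, and there $T_1x_i$ and $T_2y_i$ hold. The two paths up to $i$ form a ladder, so $\psi$ holds by Lemma 4.4(1).

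Now let $Y$ be solvable, and choose $(s,s')\in V_Y$ that do not meet. Lemma 4.4(2) gives an expansion of the padded $\mathfrak G_u^0(s,s')$ satisfying $\iota\wedge\neg\psi$. It is finite and has no $E$-cycle, so it satisfies $\mathrm{wf}$.

Fix an accepting computation on $(s,s')$. Whenever it is in state $p$ after reading $i$ bits of $s$ and $j$ bits of $s'$, put $(x_i,\mathrm{rot}^i(\vec z),y_j,\mathrm{rot}^j(\vec z))$ into $B_p$. Let $C$ hold everywhere. The result satisfies $\mathrm{Gen}_Y$, so the entailment fails. This proves $(*)$.

The sentences $\mathrm{Gen}_Y$ can be written with $2N+3$ variables and have arities at most $2N+3$. Since $N$ does not depend on $Y$, Lemma 2.3 shows that the right-hand side of $(*)$ is an r.e. condition on $Y$. ∎

*Proof of Proposition 4.2.* Let $W$ be the set of instances for which some sentence passes the tests. It is r.e. by Lemma 4.3, and by Lemma 4.5 it contains only unsolvable instances. The unsolvable instances are not r.e., so some unsolvable $Z$ lies outside $W$. By Lemma 4.3, no sentence defines $Q_Z$ relative to $\iota$. ∎

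This completes the proof of Theorem 4.1. The invariant fragment contains GFP and, by Lemma 2.1, every MSO-definable Datalog query. We conclude:

**Corollary 4.6.** *No axiomatizable effective logic expresses the whole invariant fragment of GSO. In particular, no effective logic with decidable satisfiability does. This holds over all structures and over finite structures.*

## 5. Effective syntax for invariant sentences

In this section we work over all structures. An *effective syntax* for a set $\Phi$ of GSO sentences is an r.e. subset of $\Phi$ that contains an equivalent of every member of $\Phi$. Any logic with r.e. syntax that has the expressive power of $\Phi$ and translates computably into GSO provides one.

### 5.1. Positive result

**Proposition 5.1.** *If $\mathrm{width}(\sigma)\le2$, then the $\mathrm{GN}^2[\sigma,\sigma_g]$-invariant sentences of $\mathrm{GSO}[\sigma]$ are, up to equivalence, the sentences of $\mathrm{GNFP}^2[\sigma,\sigma_g]$.*

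*Proof.* By Theorem 2.2(2), it suffices to show that the $\mathrm{GN}^2$-game and the $\mathrm{BGN}^2$-game have the same winner. The block game only restricts Spoiler, so we need to simulate his unrestricted moves in it.

A position whose domain is not strictly $\sigma_g$-guarded has size two. The only moves that change it are collapses to sets of size at most one, and these are strictly guarded. At a strictly guarded position, Spoiler can insert an idle extension or collapse whenever the alternation requires one. So any play becomes a play of the block game by deleting and inserting idle moves. ∎

GNFP is effective and decidable, and $\mathrm{width}(\tau)=2$. Together with Lemma 2.1, the proposition shows that "three-variable" cannot be replaced by "two-variable" in Theorem 4.1.

### 5.2. Failure of effective syntax from width three

Let $F$ be an r.e. set of pairs $(\phi,l)$, where $\phi$ is a $\mathrm{GN}^l$-invariant GSO sentence. Let $\mathcal L_F$ consist of the Boolean combinations of GNFP sentences and renamed copies of members of $F$, each copy keeping its number $l$. This is an effective logic. Each of its sentences translates computably into a GSO sentence that is invariant at a computable width. So $\mathcal L_F$ is decidable by Theorem 2.2(1).

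**Theorem 5.2.** *Let $\mathrm{width}(\sigma)\ge2$, and let $F$ be an r.e. set of pairs $(\phi,l)$ in which $\phi$ is a $\mathrm{GN}^l[\sigma]$-invariant sentence of $\mathrm{GSO}[\sigma]$. Then some MSO-definable three-variable Datalog query over $\sigma$ is not equivalent to any sentence in $F$.*

*Proof.* We may assume that $\sigma$ is disjoint from $\tau$. Choose $R\in\sigma$ of arity at least two, and write $Rxy$ for $R(x,y,\dots,y)$. Let $c_p(y)$ say that $y$ has an $R$-edge to an element lying on a closed $R$-walk of length $p$. Assign distinct odd primes $p(P)$ to the relations $P\in\tau$, and put
$$m_P(y):=c_2(y)\wedge c_{p(P)}(y).$$
Interpret a unary $P\in\tau$ by $m_P(y)$, and a binary $P\in\tau$ by $Rxy\wedge m_P(y)$. Let $\iota$ state that each relation of $\tau$ equals its interpretation. The formulas $m_P$ are positive existential, and every negation needed in $\iota$ is unary or guarded by $R$ or $P$. So $\iota$ is a GNFP sentence.

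We check that $\iota$ is a coding. Take a rail structure with $c=2+\sum_P p(P)$ padding elements. Let $R$ consist of:

- all edges of the binary relations of $\tau$;
- disjoint directed cycles on the padding elements, one of length $2$ and one of each length $p(P)$;
- an edge from each original element to the cycle of length $2$;
- an edge from an original element $y$ to the cycle of length $p(P)$, whenever $P$ is unary and holds at $y$, or $P$ is binary and has an edge into $y$.

The original elements lie on no closed walk, so a closed walk of prime length $p$ lies on the cycle of length $p$. Among the primes in use, a padding element satisfies $c_p$ for only one, and hence it satisfies no $m_P$. An original element satisfies $m_P$ exactly in the cases listed in the last item. In a rail structure, all edges into a given element belong to the same relation. It follows that $\iota$ holds.

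For a query $Q$ over $\tau$, let $Q^R$ be the query over $\sigma$ obtained by substituting the interpretations. It agrees with $Q$ on models of $\iota$. Walks of fixed length are definable by composition, so if $Q$ is an MSO-definable three-variable Datalog query, then so is $Q^R$.

If $F$ contained equivalents of $\mathrm{Err}^R$ and of $Q_Z^R$ for every unsolvable $Z$, then the decidable logic $\mathcal L_F$ and the coding $\iota$ would contradict Proposition 4.2. ∎

**Corollary 5.3.** *Let $2\le\mathrm{width}(\sigma)\le k$ and $\sigma_g\subseteq\sigma$. The $\mathrm{GN}^k[\sigma,\sigma_g]$-invariant sentences of $\mathrm{GSO}[\sigma]$ have an effective syntax if and only if $k=2$.*

*Proof.* For $k=2$, use Proposition 5.1. For $k\ge3$, an effective syntax would contain an equivalent of every MSO-definable three-variable Datalog query, by Lemma 2.1. Pairing each of its sentences with $k$ would then contradict Theorem 5.2. ∎

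The case $\sigma_g=\emptyset$ gives the same threshold for unary negation. Finally, the obstruction in Theorem 4.1 appears only in the limit.

**Corollary 5.4.** *There is an ascending sequence of decidable effective logics between GNFP and GSO such that no axiomatizable effective logic expresses all of them.*

*Proof.* List, non-effectively, MSO definitions $\phi_1,\phi_2,\dots$ of all MSO-definable three-variable Datalog queries over $\tau$. Let $F_n=\{(\phi_i,3):i\le n\}$. Each $F_n$ is finite, so $\mathcal L_{F_n}$ is effective and decidable. An axiomatizable effective logic expressing all of these logics would contradict Theorem 4.1. ∎

## 6. Conclusions

Invariance under bounded-width guarded negation bisimulation explains the decidability of the guarded fixpoint logics, but no decidable effective logic exhausts it. Every effective list of invariant GSO sentences with known widths can be properly extended by a query of width three. For binary signatures, the passage to block bisimulation in [BBV19] was therefore necessary for an effective syntactic characterization at every width above two.

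Several questions remain open. Theorem 5.2 assumes that widths are supplied with the sentences. We do not know whether the whole invariant fragment has an effective syntax without them. By Corollary 4.6, validity would not be r.e. for the closure of such a syntax under Boolean connectives and renaming.

Lemma 4.5 uses guards whose arity depends on a solution of $Z$, and we have not shown that Theorem 4.1 holds for logics limited to a fixed arity. Lastly, our results do not settle whether finite satisfiability is decidable for $\mathrm{GN}^k$-invariant GSO sentences under the promise of invariance.
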